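# EXTENDED MULTI-COMMODITY MULTI-COST NETWORKS WITH LARGE JUNCTIONS AND FASTER APPROXIMATION OF MAXIMAL LIMITED COST FLOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an extended network, the cost of crossing a node depends on the commodity type and on the edges by which the flow enters and leaves. We approximate, within a factor $1+\omega$, the maximal multi-commodity flow under edge capacities, node capacities and a cost limit. Routes are walks, the data and $1/\omega$ are polynomially bounded, and the flow is returned in compact form.

Suppose there are $m$ edges, $r$ commodity types and $\sigma$ combinations of a type and a source. Let $\Delta$ be the maximum degree and $T$ the sum of the squared degrees. Earlier time bounds are at least of order $\sigma T$, which can reach $rm^2\Delta$. For $\Delta\le m^{2/3}$ and any number of source-target pairs, we give a randomized algorithm with time $\omega^{-5}rm^2\Delta^{(\mu-1)/2}$, where $\mu$ is the exponent of matrix multiplication. The bound $\mu\le 9/4$ gives $\Delta^{5/8}$. For fixed $\omega$ this is polynomially below $\sigma T$ on sparse networks with large junctions and many sources. We also give a deterministic algorithm, valid for all degrees, with time $\sigma T+\sigma m/\omega^2$. Both bounds omit subpolynomial factors.

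## KEYWORDS

*Extended Network, Turn Costs, Multi-commodity Multi-cost Flow, Approximation Algorithm, Matrix Multiplication.*

## 1. INTRODUCTION

A rail junction, an airport or a communication switch may charge a different price for every transfer between two of its links, and may forbid some transfers. A node of degree $d$ then carries a table of $d^2$ switch costs for each commodity type. The total size $T$ of these tables, per type, can be much larger than the number $m$ of edges.

Paper [1] formulates the maximal limited cost flow problem on such networks. Adapting the method of [2], it obtains the ratio $1+\omega$ in time
$$O\big(\omega^{-2}kn^3(m+n)\ln(m+n+b_{\max}/b_{\min})\big),$$
for $n$ nodes, $k$ source-target pairs and route costs between $b_{\min}$ and $b_{\max}$.

Better bounds follow from work on ordinary networks. Let $\sigma\le k$ count the combinations of a type and a source. The phases of [3] give about $\omega^{-2}(m+\sigma)T$. The bound of [4], read on the graph of turns, corresponds to $\omega^{-2}rmT$. Papers [5, 6] solve ordinary multi-commodity problems in almost linear time per commodity. The faster of the two, [5], would correspond at best to $\sigma T/\omega$, even if node capacities are ignored. Paper [7] maintains distances in almost linear time per source. All these bounds include at least one pass over the tables for each source, and we know of no earlier bound below $\sigma T$.

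We prove two bounds, with subpolynomial factors omitted. In both, routes are walks, the data and $1/\omega$ are polynomially bounded, and the output is compact.

1. A randomized algorithm takes time $\omega^{-5}rm^2\Delta^{(\mu-1)/2}$ if the maximum degree $\Delta$ is at most $m^{2/3}$. The exponent of $\Delta$ is below $0.686$ by [15], and at most $5/8$ by the preprint [16].
2. A deterministic algorithm takes time $\sigma T+\sigma m/\omega^2$. This saves a factor of at least about $n^2$ over [1], and improves on $\sigma T/\omega$ when $m/T\ll\omega\ll1$.

As an example, take one type and $\Theta(m/\Delta)$ junctions of degree $\Delta$. Let half the edges at each junction lead to terminals, all of which are sources. Then $\sigma T=\Theta(m^2\Delta)$, whereas the first bound is $m^2\Delta^{5/8}$ for fixed $\omega$. For $\Delta<m^{2/5}$ this is also less than $m^{9/4}$, the bound for a single product of $m\times m$ matrices. The first bound gives no gain over $\sigma T$ on regular networks.

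Several ingredients are borrowed:

- Prices and phases come from [2, 3].
- Hitting long paths by random vertices comes from [10], and its combination with matrix products from [11]. See [21] for recent results on static shortest paths.
- Implicit sums over paths are used for flows in [12].
- Solving a linear system digit by digit is in the spirit of [13].
- The sampling of pairs follows [14].
- Descent along minimum-ratio cycles comes from [8, 9].

The main new step is Lemma 5.4. It shows that the path searches of [2] can be run in batches at outdated prices with little waste, so that a batch can share its work on the tables.

Sections 2 and 3 describe the network and its flows, and Section 4 states the problem and its dual. Section 5 gives the algorithms and their proofs. Section 6 establishes their complexity.

## 2. EXTENDED MULTI-COMMODITY MULTI-COST NETWORK

Let $G=(V,E)$ be a mixed graph with $n$ nodes and $m$ edges. It has no loops, no isolated nodes, and at most two edges between any two nodes. Write $d_v$ for the degree of $v$, and set
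$$\Delta=\max_v d_v,\qquad T=\sum_v d_v^2\le 2m\Delta .$$

Every $j\in E\cup V$ has a capacity $c_j$. In the notation of [1], $c_e=ce(e)\,ze(e)$ and $c_v=cv(v)\,zv(v)$. For each type $i=1..r$ there are edge costs $be_i(e)$, which may depend on the direction, and switch costs $bv_i(v,e,e')$. An infinite cost is a prohibition. Flows are measured in converted units, so the conversion coefficients of [1] play no further role.

A *route* of type $i$ is a walk of finite cost, its cost being the sum of its edge and switch costs. It uses the capacity of an edge at every traversal, and that of a node at every visit, including its two ends.

◇ *Note.* Walks must be allowed. It is NP-complete to decide whether two nodes are joined by a simple path that avoids forbidden turns [18].

As usual for turn penalties [20], we represent the routes of type $i$ in a directed *state graph* $D_i$. Its arcs have costs, zero unless stated, and some have a *label* in $E\cup V$.

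- A node $v$ gives vertices $\mathrm{start}(v)$, $v'$ and $\mathrm{end}(v)$, and an arc $\mathrm{start}(v)\to v'$ labelled $v$.
- An edge $e$, in an admissible direction from $u$ to $v$, gives a path $u'\to e^1\to e^2\to e^3\to\mathrm{end}(v)$. The arc $e^1\to e^2$ has label $e$ and cost $be_i(e)$. The arc $e^2\to e^3$ has label $v$.
- If $e$ enters $v$ and $f$ leaves $v$, there is an unlabelled *turn arc* $e^3\to f^1$ of cost $bv_i(v,e,f)$.

Arcs of infinite cost are omitted. Routes from $s$ to $t$ correspond to walks from $\mathrm{start}(s)$ to $\mathrm{end}(t)$, and we identify the two. The labels record the use of capacity.

All the $D_i$ have the same $\nu$ vertices, where $3n+3\le\nu\le12m$. Each has at most $T$ turn arcs and $O(m)$ other arcs. Every directed cycle contains a labelled arc.

## 3. MULTI-COMMODITY FLOWS IN THE EXTENDED NETWORK

Each type has a nonempty set of source-target pairs $(s,t)$ with $s\ne t$. There are $k\le rn^2$ pairs in all. An *origin* is a type together with one of its sources, and $\sigma\le\min(k,rn)$ is the number of origins.

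A *flow* $F$ assigns nonnegative amounts to finitely many routes of these pairs. Its value $fv(F)$ is the total amount. Let $B$ be the cost limit, and put $J=E\cup V\cup\{0\}$ and $M=|J|$. Define
$$\mathrm{load}_j(F)=\frac{\text{use of }j\text{ by }F}{c_j}\quad(j\ne0),\qquad \mathrm{load}_0(F)=\frac{\text{cost of }F}{B}. \tag{1}$$
A single route is treated as a flow of value 1. Loads are defined in the same way in any digraph whose arcs have labels and costs.

A flow in *compact form* is a sum of explicit routes and of acyclic single-commodity flows in auxiliary graphs whose paths represent routes. One scan of this form gives the value of every pair, and the flow of every type on every edge and turn.

**Standing assumptions.** The capacities and $B$ are integers in $[1,U]$, and the finite costs are integers in $[0,U]$. We have $0<\omega\le1$, and both $U$ and $1/\omega$ are at most $(km)^{O(1)}$.

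The symbols $\tilde O$ and $\hat O$ hide factors $\log^{O(1)}(km)$ and $(km)^{o(1)}$. As in [1], arithmetic on prices and flow values has unit cost. All matrix products below have small integer entries, and the long binary numbers in Lemmas 5.2 and 5.3 are charged by the bit.

## 4. MAXIMAL LIMITED COST FLOW PROBLEM

The problem is
$$fv(F)\to\max,\qquad \mathrm{load}_j(F)\le1\quad\forall j\in J. \tag{P}$$
Denote its optimum by $OPT$. For prices $y\ge0$ on $J$, define the length
$$\ell_y(F)=\sum_{j\in J} y_j\,\mathrm{load}_j(F). \tag{2}$$
Lengths are additive over arcs. The length of a turn arc is $y_0/B$ times its cost. The dual problem is
$$\sum_j y_j\to\min,\qquad \ell_y(P)\ge1\ \text{ for every route }P\text{ of a pair}. \tag{D}$$

**Lemma 4.1.** The following statements hold for arbitrary finite costs in $[0,2U]$.

(i) Some optimal flow $F^*$ uses at most $M$ routes, each a simple path of its state graph.

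(ii) If all routes of $F^*$ have $\ell_y$-length at least $\lambda$, then $\lambda\cdot OPT\le\sum_jy_j$.

(iii) Either $OPT=0$ or $1/(2\nu U)\le OPT\le mU$.

*Proof.* Deleting a cycle of $D_i$ from a route increases no load. So (P) is a finite linear program with $M$ constraints, and a basic optimal solution gives (i). For (ii), we have $\lambda\cdot OPT\le\ell_y(F^*)\le\sum_jy_j$. For (iii), a simple path has all loads at most $2\nu U$, and every route uses an edge. ∎

## 5. ALGORITHM

### • IDEAS

Algorithm A takes one copy of the state graph per origin and solves a single flow problem with shared capacities. Turn arcs have no labels, so their number is not multiplied by any power of $1/\omega$.

Algorithm B divides the routes at a threshold of $h$ arcs. Long routes meet a random set of about $m/h$ hubs, so the method of Algorithm A needs copies only for the hubs. Short routes are found for $b$ random origins at once, by multiplying $b$ vectors with each table.

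Augmenting along one route of a batch may spoil the other routes. Since the origins are random, frequent spoiling means that most origins, including those outside the batch, are getting closer to having no useful route.

### • ALGORITHM

◇ **INPUT:** The network, the pairs, the limit $B$ and the accuracy $\omega$.

◇ **OUTPUT:** A feasible flow of (P) in compact form.

◇ **SUBROUTINE SOLVE$(H,\ell,\Phi,\delta)$**

The digraph $H$ has an entry vertex without incoming arcs and an exit vertex without outgoing arcs. It has at most $N$ arcs, with costs and lengths $\ell\ge0$. At most $N_0$ arcs are labelled, and every directed cycle contains a labelled arc.

Given $\Phi>0$ and $0<\delta<1$, the subroutine returns an acyclic entry-exit flow $g$ with all loads at most 1. It also returns numbers $\pi_j\ge0$ for $j\in J$, and $\pi_*\ge0$, such that
$$\ell(P)+\ell_\pi(P)+\pi_*/\Phi\ge1\quad\text{for every entry-exit path }P, \tag{3}$$
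$$\sum_{j\in J}\pi_j+\pi_*\le fv(g)-\ell(g)+\delta\Phi. \tag{4}$$

◇ **PROCEDURE A**

1. Build $H$ from one copy of $D_i$ per origin $(i,s)$. In that copy, join the entry to $\mathrm{start}(s)$, and join $\mathrm{end}(t)$ to the exit for each target $t$ of the origin. Set $\Phi=mU$.
2. Call SOLVE$(H,0,\Phi,\omega/4)$. If $fv(g)\ge\Phi/4$, return $g$.
3. Halve $\Phi$. Return the zero flow if $\Phi<1/(2\nu U)$, and otherwise go to step 2.

◇ **PARAMETERS OF ALGORITHM B**

Let $b,h$ be positive integers with $h^2\le\min(b,\Delta)$ and $bh\le m$. We require that, for every $d\le\Delta$,
$$\text{a }b\times d\text{ by }d\times d\text{ product with entries in }\{0,1,2,3\}\text{ takes time }\hat O(bd\Delta/h^2). \tag{5}$$
The values of $b$ and $h$ are chosen in Section 6. Set
$$\varepsilon=\omega/30,\quad w_0=\lceil\log_2 6\nu\rceil\ge6,\quad K=(1+1/\varepsilon)\,h(w_0+1),\quad L=\lceil K\rceil+w_0 .$$

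Round every positive finite cost up to a power of $1+\varepsilon$. This reduces the optimum by a factor of at most $1+\varepsilon$ and leaves $\tilde O(1/\varepsilon)$ distinct costs. For Algorithm B, $OPT$ and $F^*$ refer to the rounded costs.

For prices $y$ and a threshold $\lambda>0$, put
$$\beta=\frac{h(w_0+1)}{\varepsilon\lambda},\qquad w(a)=w_0+\big\lceil\beta\min(\ell_y(a),2\lambda)\big\rceil . \tag{6}$$
The *weight* of a walk $P$ is $2^{-w(P)}$, where $w(P)$ is the sum of $w(a)$ over its arcs. Let $A$ be the $\nu\times\nu$ matrix of arc weights of $D_i$.

◇ **SUBROUTINE SWEEP$(R_0)$**

The entries of the row vector $R_0$ are zero or powers of two between $2^{-O(L)}$ and 1. Let $Z=\sum_{p\ge0}R_0A^p$. The subroutine returns a vector $Y$ with
$$Y\ge R_0+YA,\qquad Z\le Y\le Z+2^{-K}/(4n). \tag{7}$$

To *sweep from an origin* $s$, take for $R_0$ the unit vector of $\mathrm{start}(s)$. Write $Y_s$ and $Z_s$ for the sums of $Y$ and $Z$ over the end vertices of the targets of $s$. Thus $Z_s$ is the total weight of the routes of $s$.

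◇ **PROCEDURE B**

Set $F=0$, $\lambda=1/U$, and $y_j=1$ for all $j$. Throughout, $W=\sum_jy_j$. Draw $\lceil(\nu/h)\ln 8M\rceil$ vertices of the state graph, independently and uniformly, as *hubs*. Put $I=\lceil\log_2k\rceil+1$ and $\delta=\varepsilon/(2I)$.

The operation ADD$(g)$ applies to a flow with all loads at most 1. It adds $g$ to $F$ and multiplies each $y_j$ by $1+\varepsilon\,\mathrm{load}_j(g)$. If now $W\ge M^{1/\varepsilon}$, the procedure stops and returns $F$ divided by its largest load.

Repeat the following *phase*.

**Step 1 (short routes).** Treat the types one at a time. Declare all origins of the current type active. While some remain active, run a *batch*:

- Draw $b$ active origins independently and uniformly. Sweep from all of them at the present prices.
- Process the draws in order. If $Y_s<2^{-K}$, mark $s$. Otherwise try to sample a route by Lemma 5.3. If a route is obtained and its current length is at most $(1+2\varepsilon)\lambda$, scale it to largest load 1 and ADD it.
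- Deactivate the marked origins.

**Step 2 (long routes).** Put $\lambda'=(1+4\varepsilon)\lambda$ and $\gamma=\varepsilon\lambda/(2\nu UM)$. Start with the list of all $k$ pairs. Run $I$ *rounds*, or fewer if the list becomes empty. A round has three parts.

(a) Draw $\lceil CM\log(2km)\rceil$ pairs independently and uniformly from the list, where $C$ is a large constant. Build $H$ from two copies of $D_i$ for each type $i$ and each hub $u$. Join the entry to $u$ in the first copy, and join $u$ in the second copy to the exit. For each drawn pair $(s,t)$ of type $i$, join $\mathrm{end}(t)$ in the first copy to $\mathrm{start}(s)$ in the second. A path of $H$ represents a route from $s$ through $u$ to $t$.

(b) Call SOLVE$(H,\ell_y/\lambda',\Phi,\delta)$ with $\Phi=W/\lambda'$. If $fv(g)-\ell_y(g)/\lambda'>\delta\Phi$, then ADD$(g)$ and repeat (b). Otherwise let $\hat y$ be $y+\lambda'\pi$, rounded up to multiples of $\gamma$.

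(c) At the prices $\hat y$, run Dijkstra's algorithm backwards from every hub in every $D_i$. For each origin $s$, call SWEEP at these prices with
$$R_0(u)=2^{-\lceil\beta\min(\mathrm{dist}(\mathrm{start}(s),u),\,2\lambda)\rceil}$$
on the hubs and $R_0=0$ elsewhere. Delete $(s,t)$ from the list if $Y(\mathrm{end}(t))<2^{-K}$.

**Step 3.** Multiply $\lambda$ by $1+\varepsilon$. If $\lambda>4\nu UW$, return the zero flow.

In both procedures, the joining arcs have no label, cost or length.

### • PROOF OF ALGORITHM

We use the fully dynamic minimum-ratio cycle structure of [9, Section 3], with its flow maintained by dynamic trees as in [8].

**Cited result.** There is $\kappa=N^{-o(1)}\le1$ with the following property. Consider a digraph with at most $N$ arcs, an arc vector $x$, gradients $\bar g$ and positive weights $\bar\Lambda$. The gradients, the weights and the inverse weights are polynomially bounded. Let $\xi=\kappa/100$. A deterministic data structure supports these operations:

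- Read $x_a$, or change $\bar g_a$ and $\bar\Lambda_a$, for one arc $a$.
- Make a step. The structure either adds to $x$ a circulation $\chi$ with $\|\bar\Lambda\chi\|_1\le\xi$ and $\bar g^{\top}\chi=-\kappa\xi$, or certifies that $\bar g^\top\chi\ge-\frac18\|\bar\Lambda\chi\|_1$ for all signed circulations $\chi$.

After each step it reports, among others, every arc whose flow has moved by more than $\xi/\bar\Lambda_a$ since it was last changed or reported. Initialization takes time $N^{1+o(1)}$. The amortized time per operation and the amortized number of reports per step are $N^{o(1)}$.

**Lemma 5.1.** Suppose that the capacities, costs, lengths, $B$, $\Phi$, $1/\Phi$ and $1/\delta$ are polynomially bounded in $N$. Then SOLVE can be implemented deterministically in time $(N+N_0/\delta^2)N^{o(1)}$.

*Proof.* We first ignore the resource $0$.

*Setting.* Add a return arc from the exit to the entry, with a new label $*$ of capacity $\Phi$. Delete the arcs that lie on no directed cycle. If the return arc is deleted, the zero solution suffices. We may let $N$ and $N_0$ count the remaining arcs and labelled arcs.

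Let $C_j$ be the nonempty classes of arcs with a common label $j$, and put $\alpha_j=|C_j|/N_0$. Set $p_a=1$ on the return arc and $p_a=-\ell(a)$ elsewhere. Let $\eta\le1/100$ be a power of two that is a sufficiently small constant multiple of $\delta$. Put
$$\theta=\eta^{-1}\ln(N/\eta),\qquad Q=N+\theta N_0/\eta .$$
For a circulation $x\ge0$, define
$$z_j=\sum_{a\in C_j}\frac{x_a}{c_j},\quad \zeta=\max_jz_j,\quad u_j=e^{\theta(z_j-1)},\quad f(x)=-\frac{p^\top x}{\Phi}+\frac1\theta\sum_ju_j .$$
We have $p^\top x\le\Phi\zeta$. Cycle decomposition gives $x_a\le\zeta\sum_jc_j$.

Close every arc to a cycle through an in-tree and an out-tree of its strong component, and add these cycles. After scaling, this gives in linear time a circulation $x^\circ$ with entries at least $1/\mathrm{poly}(N)$, for which all $z_j$ and $\sum_a|p_a|x^\circ_a/\Phi$ are at most $\eta/\theta$.

Put $\rho=\frac13\min_ax^\circ_a$ and
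$$\Psi_\tau(x)=\tau f(x)+\sum_a\Big(\frac\rho{x_a}-\ln x_a\Big),\qquad s_a=\frac1{x_a}+\frac{\rho}{x_a^2}.$$
Define $\Lambda_a=s_a+Q(u_j+\alpha_j)/c_j$ for $a\in C_j$, and $\Lambda_a=s_a$ for unlabelled $a$. Call $x$ *stationary* if
$$\nabla\Psi_\tau(x)^\top\chi\ge-\tfrac14\|\Lambda\chi\|_1\quad\text{for all signed circulations }\chi .$$
Starting from $x^\circ$, we find a stationary point for each of $\tau=Q,2Q,\dots,Q/\eta$ in turn. Write $t=Q/\tau\in[\eta,1]$.

*Stationary points.* Let $x$ be stationary. Let $x'\ge x^\circ$ be a circulation with loads $z'$, and take $\chi=x'-x$. Using $|\chi|\le x'+x$, $s_ax_a=1+\rho/x_a$ and $s_ax'_a\ge3\rho/x_a$, we get
$$\tau\nabla f(x)^\top(x-x')+\sum_a\frac{\rho}{x_a}\le\frac54N+\frac Q4\sum_j(u_j+\alpha_j)(z_j+z'_j). \tag{8}$$

Let $S=\sum_ju_jz_j$. The classes with $z_j<1-\eta$ contribute at most $\eta$ to $\sum_ju_j$, so $\sum_ju_j\le S/(1-\eta)+\eta$. With $x'=x^\circ$, inequality (8) now gives
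$$S\le p^\top x/\Phi+\eta(1+S)+\tfrac t4(5+S+\zeta).$$
Hence $S\le2\zeta+2$. If $\zeta\ge1$, it follows that $e^{\theta(\zeta-1)}\le4$. In all cases, therefore,
$$\zeta\le1+\eta,\qquad \sum_ju_j\le6,\qquad \sum_ju_j\le p^\top x/\Phi+O(t). \tag{9}$$

Next let $x'$ be $x^\circ$ plus an arbitrarily large multiple of a directed cycle $\chi$. Then (8) gives $p^\top\chi\le\sum_j\pi_jz_j(\chi)$, where
$$\pi_j=\Phi\big(u_j+\tfrac t4(u_j+\alpha_j)\big).$$
This is (3), with $\pi_j=0$ for labels that do not occur. At $t=\eta$, put $g=x/(1+\eta)$. By (9), $g$ respects the capacities and has value at most $\Phi$. It satisfies (4) with error $O(\eta\Phi)$.

*Range of the potential.* If $\zeta\ge2$, then $f(x)\ge-\zeta+e^{\theta(\zeta-1)}/\theta\ge\zeta$. Also $f(0)\le1$. So $f$ has a minimum $f^*\in[-2,1]$ over nonnegative circulations. It is attained at a point $x^*$ with $\zeta<2$ and $\sum_ju_j/\theta\le3$. Consequently $f(x^*+x^\circ)\le f^*+O(\eta)$.

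Apply (8) with $x'=x^*+x^\circ$. By convexity and (9), a stationary point satisfies
$$\tau(f(x)-f^*)+\sum_a\rho/x_a=O(Q).$$
The same bound holds for $x^\circ$ at $\tau=Q$. Since $-\ln x_a\le\ln(1/\rho)+\rho/x_a$, every stage starts with $\Psi_\tau\le\tau f^*+O(Q\log N)$.

For a lower bound, every positive circulation has
$$\Psi_\tau(x)\ge\tau f(x)-N\ln\zeta-O(N\log N)+\sum_a\rho/x_a .$$
If $\zeta\le2$, the first two terms are at least $\tau f(x)-N$. If $\zeta>2$, they are at least $\tau f(x)/2\ge\tau f^*$. Thus the potential can fall by at most $O(Q\log N)$ in a stage. The same inequalities keep $f(x)$, $u_j$, $x_a$ and $1/x_a$ polynomially bounded while it falls.

*Descent.* Store approximations $\bar x_a$ and $\bar z_j$, exact at the start of a stage. Give the data structure the gradient $\bar g$ of $\Psi_\tau$ and the weights $\bar\Lambda$, both computed from the stored values. Refresh $\bar x_a$ whenever $a$ is reported. Once $|C_j|$ reports have accumulated in $C_j$, refresh $\bar z_j$ and all arcs of $C_j$. This takes $O(1)$ operations per report on average.

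Between two refreshes of an arc, and throughout the last step between them, $\bar\Lambda_a|x_a-\bar x_a|\le2\xi$. Since $\bar\Lambda_a\ge1/\bar x_a$, we have $x_a=(1\pm2\xi)\bar x_a$. For $a\in C_j$ we also have $\bar\Lambda_a\ge Q\alpha_j/c_j$. The difference $z_j-\bar z_j$ is made up of at most $2|C_j|$ such movements, so
$$|z_j-\bar z_j|\le\frac{4\xi|C_j|}{Q\alpha_j}\le\frac{4\xi\eta}{\theta}.$$

Because $\eta\tau\le Q$, these estimates give, along every step,
$$|\partial_a\Psi_\tau-\bar g_a|\le5\xi\bar\Lambda_a,\qquad \Lambda_a=(1\pm5\xi)\bar\Lambda_a .$$
Each step therefore lowers $\Psi_\tau$ by at least $\kappa\xi-5\xi^2\ge\kappa\xi/2$. A certificate implies stationarity, since $(1/8+5\xi)/(1-5\xi)<1/4$. All stages together take time $QN^{o(1)}$.

*The cost limit.* For $\varphi\in[0,2\Phi]$, run the method with lengths $\ell+\varphi\cdot\mathrm{cost}/B$, obtaining $g_\varphi$, and set $\pi_0=\varphi$. Then (3) holds, and
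$$\sum_{j\in J}\pi_j+\pi_*\le fv(g_\varphi)-\ell(g_\varphi)+\varphi\big(1-\mathrm{load}_0(g_\varphi)\big)+O(\eta\Phi). \tag{10}$$
If $\mathrm{load}_0(g_0)\le1$, we are done. At $\varphi=2\Phi$, inequality (10) forces $\mathrm{load}_0\le1$, because its left side is at least $\varphi$.

In the remaining case, bisection finds $\varphi_1<\varphi_2\le\varphi_1+\eta\Phi$ with
$$\mathrm{load}_0(g_{\varphi_1})>1\ge\mathrm{load}_0(g_{\varphi_2}).$$
Take the convex combination of the two solutions, primal and dual, that has $\mathrm{load}_0=1$. The combined $\varphi$-terms in (10) are at most $\varphi_2-\varphi_1$, so (4) holds. Finally, cancel flow cycles in nearly linear time [19]. This preserves the value and increases no load or length. ∎

**Lemma 5.2.** For one type and one price vector, $b$ calls of SWEEP take total time $\hat O(b\,\varepsilon^{-2}m\Delta/h)$.

*Proof.* All column sums of $A$ are at most $\nu2^{-w_0}\le1/6$. For $l=0,\dots,L-1$, compute
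$$X_l=\lfloor2^lR_l\rfloor,\qquad R_{l+1}=R_l-2^{-l}X_l+2^{-l}X_lA .$$
If $0\le R_l\le3\cdot2^{-l}$, then $X_l$ has entries in $\{0,1,2,3\}$ and $0\le R_{l+1}\le2^{-l}(1+3/6)$. So this bound holds for all $l$.

The vector $X=\sum_l2^{-l}X_l$ satisfies $X+R_L=R_0+XA$. Hence $X\le Z$. Let $Y$ be $X$ with $4\cdot2^{-L}$ added to every entry. Then
$$R_0+YA\le X+(3+4/6)2^{-L}\le Y,$$
and iterating this inequality gives $Y\ge Z$. Since $4\cdot2^{-L}\le2^{-K}/(4n)$, we obtain (7).

Turn arcs of equal cost have equal weight. The table of a node $v$ is therefore a sum of $\tilde O(1/\varepsilon)$ fixed zero-one matrices of order at most $d_v$, each multiplied by a power of two. Multiply each of them with the $b$ vectors $X_l$ simultaneously. By (5), one value of $l$ costs $\hat O(b\varepsilon^{-1}m\Delta/h^2)$. This also covers the $O(m)$ other arcs.

Store the entries of $R_l$ in binary, with $O(L)$ bits. An update either removes the leading bits or adds a short integer at a known position. Carries have logarithmic amortized cost, as in a binary counter. Multiplying by $L=\tilde O(h/\varepsilon)$ proves the lemma. ∎

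Two consequences of (6) will be used below.

- **(W1)** A walk with at most $h$ arcs and length at most $\lambda$ has weight at least $2^{-K}$.
- **(W2)** The walks of length greater than $(1+2\varepsilon)\lambda$ that start at a given vertex have total weight below $2^{-K}/100$. The same holds for those that end at a given vertex.

For (W1), we have $w(P)\le\beta\lambda+h(w_0+1)=K$. For (W2), such a walk with $p$ arcs has $w(P)\ge pw_0+K+7$. The numbers $2^{-pw_0}$ sum to at most $6/5$ over the walks in question.

**Lemma 5.3.** Suppose a sweep from $s$ at prices $y$ gives $Y_s\ge2^{-K}$. Then $Z_s(y)\ge\frac34Y_s$, and there is a sampling procedure, with expected time $\tilde O(\Delta L^2+nL)$, that has the following property. Let $y'\ge y$ be fixed, with $Z_s(y')\ge Z_s(y)/2$. With probability at least $1/3$, the procedure returns a route of $s$ whose $\ell_{y'}$-length is at most $(1+2\varepsilon)\lambda$.

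*Proof.* By (7), $Z_s(y)\ge Y_s-2^{-K}/4\ge\frac34Y_s$.

Choose a target $t$ with probability $Y(\mathrm{end}(t))/Y_s$, and walk backwards from $\mathrm{end}(t)$. From $v$, move to $u$ with probability $Y(u)A_{uv}/Y(v)$, and fail with the remaining probability. This is well defined by (7). Stop on reaching $\mathrm{start}(s)$.

The probabilities telescope, and $Y(\mathrm{start}(s))\ge1$. So each route is returned with probability at least its weight at $y$ divided by $Y_s$. Its weight at $y'$ is no larger. By (W2) at $y'$, the probability of success is at least
$$\frac{Z_s(y')-2^{-K}/100}{Y_s}\ge\frac38-\frac1{100}>\frac13 .$$

Since $Y\le2$, the probability of making at least $p$ moves is at most $2n\,6^{-p}2^K$. The expected number of moves is thus $O(L)$. Each move handles $O(\Delta)$ numbers of $O(L)$ bits. ∎

We record some bounds that hold in every run of Procedure B. Always $W\le(1+\varepsilon)M^{1/\varepsilon}$, so Step 3 allows $\tilde O(\varepsilon^{-2})$ phases. Since $1+\varepsilon x\ge(1+\varepsilon)^x$ on $[0,1]$,
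$$\mathrm{load}_j(F)\le\frac{\ln W}{\ln(1+\varepsilon)}=\tilde O(\varepsilon^{-2}),\qquad\text{and hence}\qquad fv(F)=\tilde O(\varepsilon^{-2})\,OPT. \tag{11}$$
Each ADD in Step 1 multiplies some price by $1+\varepsilon$, so there are $\tilde O(m\varepsilon^{-2})$ of them.

Every added flow satisfies
$$\ell_y(g)\le(1+4\varepsilon)\lambda\, fv(g), \tag{12}$$
and increases $W$ by $\varepsilon\ell_y(g)$. With (11) and $\lambda\ge1/U$, this gives $W\le(km)^{O(1)}\lambda$. Step 3 gives $W/\lambda\ge1/(4\nu U)$. All inputs of SOLVE are therefore polynomially bounded.

**Lemma 5.4.** When Step 1 ends, every route of a pair with at most $h$ arcs has length greater than $\lambda$. The expected number of draws in Step 1, over the whole run, is
$$\tilde O\big(\varepsilon^{-2}(m+\sigma+rbL)\big).$$

*Proof.* An origin is marked only if $Z_s\le Y_s<2^{-K}$. Prices never decrease, so the first claim follows from (W1).

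Fix a phase and a type. During a batch, call an active origin *spent* in either of two cases:

- it has been marked;
- it had $Y_s\ge2^{-K}$ at the start of the batch, and $Z_s$ has since fallen below half its starting value.

This definition covers all active origins, whether drawn or not. A spent origin stays spent until the batch ends.

Each draw falls into one of three kinds, according to the situation just before it is processed.

*The origin is not spent and $Y_s<2^{-K}$.* It is then marked. This happens at most once per origin and phase.

*The origin is not spent and $Y_s\ge2^{-K}$.* By Lemma 5.3, the draw leads to an ADD with conditional probability at least $1/3$. The expected number of these draws in the whole run is $\tilde O(m\varepsilon^{-2})$.

*The origin is spent.* The current prices and marks do not depend on this draw or on later ones. Given the earlier draws and their outcomes, the origin is therefore uniform among the $n_{\rm act}$ active origins. The conditional probability that it is spent is at most $n_{\rm sp}/n_{\rm act}$, where $n_{\rm sp}$ is the number of origins spent by the end of the batch.

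We have $Z_s\le1$, and an origin can be spent by halving only in a batch that starts with $Z_s\ge\frac342^{-K}$. So each origin is spent in at most $K+3$ batches of the phase.

Order the origins by the time at which they are deactivated. While the $q$-th from last is active, $n_{\rm act}\ge q$. In every execution, the conditional probabilities of the third kind thus sum to at most
$$b\sum_{\text{batches}}\frac{n_{\rm sp}}{n_{\rm act}}\le b(K+3)\sum_{q=1}^n\frac1q=\tilde O(bL).$$

Summing over types and phases proves the bound. At most one batch is interrupted by the end of the procedure, which adds at most $b$ draws. ∎

Call a route *anchored* if one of its last $h$ vertices is a hub. Call a run *good* if both of the following hold:

- every route of the fixed flow $F^*$ with more than $h$ arcs is anchored;
- every completed Step 2 empties its list.

**Lemma 5.5.** If a pair is deleted in Step 2(c), all its anchored routes have $\ell_{\hat y}$-length greater than $\lambda$. A run is good with probability at least $3/4$.

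*Proof.* Split an anchored route of length at most $\lambda$ at a hub among its last $h$ vertices. This hub and the suffix contribute to $Z(\mathrm{end}(t))$ a term $2^{-x}$ with
$$x\le\beta\lambda+1+(h-1)(w_0+1)\le K .$$
The pair is then kept, which proves the first claim.

A simple path with more than $h$ arcs fails to be anchored with probability at most $1/(8M)$. By Lemma 4.1(i), the first condition for a good run fails with probability at most $1/8$.

For a given price vector, call a pair *close* if it has a route through a hub of length at most $(1+2\varepsilon)\lambda$. Consider a pair that is not close at $\hat y$. The calculation of (W2), with the distance to the hub counted as part of the length, gives $Z(\mathrm{end}(t))<2^{-K}/100$. By (7), the pair is deleted.

At the last call in part (b), inequality (4) gives
$$\sum_j\pi_j+\pi_*\le2\delta\Phi. \tag{13}$$
By (3), every entry-exit path of $H$ has $\ell_{\hat y}$-length at least $(1-2\delta)\lambda'>(1+2\varepsilon)\lambda$. So none of the drawn pairs is close at $\hat y$.

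Now condition on the state before the pairs are drawn. The entries of $\hat y$ are multiples of $\gamma$ and are at most $(km)^{O(1)}\lambda$. There are thus only $(km)^{O(M)}$ candidates for $\hat y$.

If more than half the list is close at a candidate, the probability of drawing no close pair is at most $2^{-CM\log(2km)}$. Take a union bound over the candidates and over the $\tilde O(\varepsilon^{-2})$ rounds. For large $C$, with probability at least $7/8$, every completed round at least halves the list. Then $I$ rounds empty it. ∎

**Lemma 5.6.** If $OPT>0$, a good run maintains
$$\lambda\cdot OPT\le(1+4\varepsilon)W, \tag{14}$$
and returns a feasible flow with approximation ratio $1+\omega$.

*Proof.* Inequality (14) holds initially by Lemma 4.1(iii), and $W$ never decreases.

At the end of Step 2, form a vector $\bar y$ by adding to $y$ the final vectors $\lambda'\pi$ of all rounds of this phase, and then adding $\gamma$ to each entry. This vector dominates $y$ and every $\hat y$ of the phase. By Lemmas 5.4 and 5.5, all routes of $F^*$ have $\ell_{\bar y}$-length greater than $\lambda$. Lemma 4.1 and (13) give
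$$\lambda\cdot OPT\le W+2I\delta W+M\gamma\le(1+\varepsilon)W+\varepsilon\lambda\cdot OPT .$$
Since $(1+\varepsilon)^2/(1-\varepsilon)\le1+4\varepsilon$, Step 3 preserves (14). In particular it never returns the zero flow, and the run ends with $W\ge M^{1/\varepsilon}$.

By (12) and (14), ADD$(g)$ increases $\ln W$ by at most $\varepsilon(1+4\varepsilon)^2fv(g)/OPT$. At the end, therefore,
$$(1-\varepsilon)\ln W\le\ln(W/M)\le\varepsilon(1+4\varepsilon)^2fv(F)/OPT .$$
By (11), the largest load is at most $(1+\varepsilon)\varepsilon^{-1}\ln W$. Dividing by the largest load makes $F$ feasible, also for the original costs. Including the loss from rounding the costs, the ratio is at most
$$\frac{(1+\varepsilon)^2(1+4\varepsilon)^2}{1-\varepsilon}\le e^{12\varepsilon}\le1+\omega .$$
∎

## 6. ALGORITHM COMPLEXITY

Let $\mu\in[2,3]$ be an upper bound on the exponent of matrix multiplication in characteristic zero. One may take $\mu=2.372$ by [15], or $\mu=9/4$ by [16].

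**Theorem 6.1.** Let routes be walks, and let the standing assumptions of Section 3 hold. A flow that respects all capacities and the cost limit, and whose value is at least $OPT/(1+\omega)$, can be computed in compact form within each of the following bounds.

(a) Deterministically, in time
$$\hat O\big(\sigma T+\omega^{-2}\sigma m\big).$$

(b) With high probability, in time
$$\hat O\left(\frac{\omega^{-5}\,r\,m^2\Delta}{\min(\Delta,m^{2/3})^{(3-\mu)/2}}\right).$$
For $\Delta\le m^{2/3}$ and $\mu=9/4$, this is $\hat O(\omega^{-5}rm^2\Delta^{5/8})$.

(c) For every fixed $a\in(0,1/2)$ there is $c>0$ such that, if $\Delta\le m^c$, the flow is found with high probability in time
$$\hat O\big(\omega^{-5}rm^2\Delta^{1/2+a}\big).$$

*Proof.* (a) Suppose $OPT\le\Phi$, as is true initially. Summing (3) over an optimal flow and using (4) gives $OPT\le fv(g)+\omega\Phi/4$. If $fv(g)\ge\Phi/4$, the ratio is at most $1+\omega$. Otherwise $OPT<\Phi/2$, so halving preserves the supposition. By Lemma 4.1(iii), the zero flow is returned only if $OPT=0$.

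There are $\tilde O(1)$ calls, with $N=O(\sigma T)$ and $N_0=O(\sigma m)$. Lemma 5.1 gives the bound.

For (b) and (c), we first show that any admissible $b,h$ give the time
$$\hat O(\varepsilon^{-5}rm^2\Delta/h). \tag{15}$$
We may assume $OPT>0$, since otherwise the zero flow is correct.

*Step 1.* We have $\sigma\le2rm$ and $bL=\tilde O(m/\varepsilon)$. By Lemma 5.4, the expected number of draws is $\tilde O(\varepsilon^{-3}rm)$. By Lemma 5.2, each costs $\hat O(\varepsilon^{-2}m\Delta/h)$. This also covers the sampling in Lemma 5.3, because $h^3\le bh\le m$. The expected total is within (15).

*Step 2(a) and (b).* In a good run, each added flow has value greater than $\delta W/\lambda'\ge\delta\cdot OPT/2$. By (11), there are $\tilde O(\varepsilon^{-3})$ such calls of SOLVE. There is one further call per round. Each call has
$$N=\tilde O(rmT/h),\qquad N_0=\tilde O(rm^2/h).$$
By Lemma 5.1, these calls are within (15).

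*Step 2(c).* Each of the $\tilde O(\varepsilon^{-2})$ rounds spends $\tilde O(rmT/h)$ on Dijkstra's algorithm. It also makes at most $\sigma+rb=O(rm)$ sweeps, counting the padding of incomplete groups of $b$. This too is within (15).

Stop a run, and return the zero flow, when its time exceeds a sufficiently large multiple of (15). By Lemma 5.5 and Markov's inequality, a run is good and finishes in time with probability at least $1/2$. Lemma 5.6 then applies. Every returned flow is feasible, so the best of $O(\log km)$ independent runs succeeds with high probability.

(b) Take $b=\lfloor\min(\Delta,m^{2/3})\rfloor$ and $h=\lfloor b^{(3-\mu)/2}\rfloor$. Then $h^2\le b\le\Delta$ and $bh\le m$. For $d\le b$, split the product in (5) into $\lceil b/d\rceil$ square products of order $d$. For $d>b$, split it into $\lceil d/b\rceil^2$ square products of order $b$. In both cases the cost is $\hat O(bd\Delta/b^{3-\mu})$. So (5) holds, and (15) is the stated bound.

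(c) By [17], for every $a>0$ there is a positive integer $t$ such that a $d^t\times d$ by $d\times d$ product takes $O(d^{t+1+2a})$ operations. Take $b=\Delta^t$, $h=\lfloor\Delta^{1/2-a}\rfloor$ and $c=1/(t+1)$. Then $h^2\le\min(b,\Delta)$ and $bh\le m$. Splitting the rows into groups of $d^t$ gives the cost $\hat O(bd\Delta^{2a})$, so (5) holds. Again (15) is the stated bound. ∎

• **Note.** The separate edge flows $x_{i,j}(e)$ of all pairs, as returned in [1], are obtained by running Procedure A with one copy per pair. Since $T=O(mn)$, this takes time $\hat O(kmn+\omega^{-2}km)$, against $\tilde O(\omega^{-2}kmn^3)$ in [1].

## 7. CONCLUSIONS

For walks and polynomially bounded data, the maximal limited cost flow can be approximated without multiplying the size of the switch cost tables by a power of $1/\omega$. On sparse networks with large junctions and many sources, and at fixed accuracy, it can also be approximated in less time than one pass over those tables per source. The second gain comes from running the path searches of random origins together at outdated prices.

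We have not obtained a bound below $\sigma T$ for regular networks, and the factor $\omega^{-5}$ has not been optimized. It also remains open whether the exponent of $\Delta$ can be brought below $1/2$.
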